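\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\an}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf The $L^r$-risk of nearest neighbor estimates

\vspace{0.2cm}
of the Kullback--Leibler divergence:

\vspace{0.2cm}
logarithmic moments versus sample sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small
{\bf Abstract} We study the estimate of the Kullback--Leibler divergence based on nearest neighbors of fixed ranks $k$ and $l$. It uses $n$ observations of $X$ and $m$ observations of $Y$, where $X$ and $Y$ have densities in $\RR^d$. We assume that the divergence, the entropy of $X$ and $\e\log(1+\|X\|)$ are finite, and that $\log(1+\|Y\|)$ has a finite moment of some positive order. Under these assumptions the $L^r$-risk, $r>1$, is found up to a factor $1+o(1)$ and a summand $o(1)$. This yields a necessary and sufficient condition for $L^2$-consistency as $n,m\to\infty$. We also determine how far the $L^2$-consistency theorem of Bulinski and Dimitrov can be improved. If $m=\lceil n^{\beta}\rceil$ and their other hypotheses are kept, the order $2$ of their logarithmic moment condition can be lowered to $\max\{1,2\beta/(1+\beta)\}$ and no further. If the divergence, both entropies and both logarithmic moments are finite, the estimate is $L^r$-consistent when $m=O(n)$ and $r\le\min\{k,l\}+1$. For $r>1$ neither restriction can be weakened on this class. Additional observations of $Y$ can destroy mean square consistency even when the two laws coincide.}

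\vskip0.2cm
\noindent
{\bf AMS (2010) Subject Classification} 60F25, 62G20, 62H12

\section{Introduction}

The Kullback--Leibler divergence governs error exponents in hypothesis testing and the redundancy of codes (see, e.g., \cite{Cover}). Its estimates are widely used to compare two samples; applications are listed in \cite{BS}, \cite{BD}, \cite{Zhao}. Let random vectors $X$ and $Y$ in $\RR^d$ have laws $\PP$ and $\QQ$ with Lebesgue densities $p$ and $q$. The divergence is
$$
D:=D(\PP||\QQ)=\int_{\RR^d}p(x)\log\frac{p(x)}{q(x)}\,dx
$$
when $\PP\ll\QQ$, and is infinite otherwise.

Nearest neighbor estimation of such functionals goes back to the entropy estimate of Kozachenko and Leonenko \cite{KL}. Two-sample versions were proposed in \cite{LPS}, \cite{Perez}, \cite{Wang}. Take mutually independent copies $X_1,X_2,\ldots$ of $X$ and $Y_1,Y_2,\ldots$ of $Y$, and fix $k,l\in\mathbb{N}$. For $n>k$, $m\ge l$ and $i\le n$, let $R_{n,k}(i)$ be the Euclidean distance from $X_i$ to its $k$-th nearest neighbor among $X_j$, $j\le n$, $j\ne i$. Let $V_{m,l}(i)$ be the distance from $X_i$ to its $l$-th nearest neighbor among $Y_1,\ldots,Y_m$. With $\psi$ denoting the digamma function, the estimate is
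\begin{equation}\label{est}
\widehat D_{n,m}=\widehat D_{n,m}(k,l):=\psi(k)-\psi(l)+\frac1n\sum_{i=1}^n\log\frac{mV^d_{m,l}(i)}{(n-1)R^d_{n,k}(i)}.
\end{equation}

Bulinski and Dimitrov \cite{BD}, extending their work \cite{BD0}, proved asymptotic unbiasedness and $L^2$-consistency of \eqref{est} with no smoothness assumptions and no relation between $n$ and $m$. The hypotheses of their two theorems differ in one place only. Unbiasedness requires slightly more than the first moments of $\log^+\|X_1-Y_1\|$ and $\log^+\|X_1-X_2\|$, and $L^2$-consistency requires slightly more than the second ones. Later Devroye and Gy\"orfi \cite{DG} showed that, when the entropy is finite, the Kozachenko--Leonenko estimate with $k=1$ is $L^1$-consistent if and only if $\e\log(1+\|X\|)<\infty$. We are not aware of a published criterion for $L^2$-consistency of \eqref{est}.

One may expect second logarithmic moments to be indispensable for mean square convergence, because without them the entropy estimate contained in \eqref{est} has infinite variance. We show that the answer depends on the sample sizes. For $m=\lceil n^\beta\rceil$ the critical order of the moment condition of \cite{BD} is
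$$
\max\left\{1,\frac{2\beta}{1+\beta}\right\}.
$$
Thus for samples of equal size the hypotheses that give unbiasedness in \cite{BD} already give $L^2$-consistency. On the other hand, we exhibit a bounded density $p=q$ satisfying these hypotheses for which the mean square error is of order $\sqrt m/n$, up to a vanishing summand. It tends to zero for $m=n$ and to infinity for $m=n^3$. These facts rest on an asymptotic formula for $\e|\widehat D_{n,m}-D|^r$, valid for all $r>1$ under first moment assumptions. The formula also gives a criterion of $L^2$-consistency for an individual pair $(p,q)$, and the exact ranges of $r$ and of sample sizes on moment classes.

The proof starts by dividing both distances in \eqref{est} by $1+\|X_i\|$. This leaves the estimate unchanged and removes the contribution of an isolated remote observation to each of its two halves. After that the one-sample half can be very large essentially only if $k+1$ exceptional observations fall close together. For the two-sample half one exceptional $X_i$ suffices, together with a suitable configuration of the $Y_j$. Several ingredients come from earlier work. Separating the probability content of a nearest neighbor ball and dominating the rest by maximal functions is the method of \cite{Biau}, \cite{DG}. Covariances are treated through pairwise asymptotic independence, as in \cite{BD}. The leading role of one rare configuration is a form of the classical single big jump principle (see, e.g., \cite{Foss}). Densities on very distant intervals served as a counterexample for entropy estimation in \cite{DG}.

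Other investigations concern convergence rates under regularity assumptions. Zhao and Lai \cite{Zhao} bound the bias of \eqref{est} for densities with bounded Hessians. They bound its variance assuming, among other things, bounded $p/q$, power moments and a restriction on the growth of $m$ relative to $n$. Estimates of general density functionals are studied in \cite{Ryu}. Berrett and Samworth \cite{BS} prove efficiency of weighted estimates with growing ranks for smooth densities. They also show that for some functionals one can outperform the oracle that knows the density values at the observations. Example \ref{ex1} below displays a related effect. We do not address convergence rates.

Section 2 contains the statements. Theorems \ref{th1}--\ref{th4} are proved in Sections 3--6, and the lemmas are proved in the Appendix.

\section{Main results}

Write $\an x:=1+\|x\|$, $z^{\pm}:=\max\{\pm z,0\}$ and $\log^+z:=(\log z)^+$. Let $B(x,\rho)$ be the closed ball with center $x$ and radius $\rho$, and let $V_d$ be the volume of $B(0,1)$. The norm in $L^\gamma(\Omega)$ is $\|\cdot\|_\gamma$. Positive constants $c,C$ may depend on the densities and on fixed parameters, but not on $n$ and $m$. Our basic assumption is the following one.

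\vskip0.2cm
\noindent
$(A)$ The quantities $D$, $\e\log^+p(X)$, $\e\log\an X$ and, for some $\delta>0$, $\e\log^\delta\an Y$ are finite.

\vskip0.2cm
\noindent
When $\e\log\an X<\infty$, finiteness of $\e\log^+p(X)$ is equivalent to finiteness of the differential entropy of $X$. If $(p,q)$ satisfies $(A)$, then so does $(p,p)$.

Introduce the normalized variables
\begin{equation}\label{ZW}
Z_i:=\log\frac{mV^d_{m,l}(i)}{\an{X_i}^d},\qquad W_i:=\log\frac{(n-1)R^d_{n,k}(i)}{\an{X_i}^d},
\end{equation}
so that $\widehat D_{n,m}=\psi(k)-\psi(l)+\frac1n\sum_{i}(Z_i-W_i)$. For $a\in(0,1)$, let $\rho_q(x,a)$ be the least $\rho$ with $\QQ(B(x,\rho))=a$. Define the following functionals with values in $[0,\infty]$:
\begin{gather}
J_{p,q}(r,m,l):=\int_0^1\!\int_{\RR^d}\left|\log\frac{m\rho_q^d(x,a)}{\an x^d}\right|^rp(x)\,dx\;l\binom ml a^{l-1}(1-a)^{m-l}\,da,\label{J}\\
\Phi_{p,q}(r,a):=\int_{\RR^d}\left|\log\frac{\rho_q^d(x,a)}{a\an x^d}\right|^rp(x)\,dx.\label{Phi}
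\end{gather}
By Lemma \ref{l2} below, $J_{p,q}(r,m,l)=\e|Z_1|^r$ and $J_{p,p}(r,n-1,k)=\e|W_1|^r$.

\begin{thm}\label{th1}
Let $(A)$ hold. Fix $r>1$, $k,l\in\mathbb N$ and set
$$
\mathcal R_{n,m}:=\frac{J_{p,q}(r,m,l)+(k+1)^{r-1}J_{p,p}(r,n-1,k)}{n^{r-1}}.
$$
For all large $n$ and $m$, the quantities $\e|\widehat D_{n,m}-D|^r$ and $\mathcal R_{n,m}$ are finite or infinite together, and
\begin{equation}\label{risk}
\e|\widehat D_{n,m}-D|^r=(1+o(1))\,\mathcal R_{n,m}+o(1),\qquad\min\{n,m\}\to\infty.
\end{equation}
\end{thm}

We first apply this formula to unrelated sample sizes, that is, to the property
\begin{equation}\label{cons}
\lim_{n,m\to\infty}\e|\widehat D_{n,m}(k,l)-D|^r=0.
\end{equation}

\begin{thm}\label{th2}
Let $(A)$ hold and $r>1$. The condition
\begin{equation}\label{crit}
\limsup_{a\to0+}\Phi_{p,q}(r,a)<\infty
\end{equation}
is necessary for \eqref{cons}, and it is sufficient if $r\le k+1$. In particular, for all $k,l\in\mathbb N$, $L^2$-consistency is equivalent to \eqref{crit} with $r=2$.
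\end{thm}

No condition on the joint law of $X$, $p(X)$ and $q(X)$ can replace \eqref{crit}, as the next example shows.

\begin{exa}\label{ex1}
\normalfont
Let $d=1$ and $p(x)=\frac32x^{-1}|\log x|^{-5/2}$ for $0<x<e^{-1}$, so that $\p(X<e^{-\lambda})=\lambda^{-3/2}$ for $\lambda\ge1$. Put
$$
q_1(x):=\tfrac12\ind\{|x|<1\},\qquad q_2(x):=\tfrac12\ind\{0<x<1\}+\tfrac12p(-x).
$$
Both pairs $(p,q_1)$ and $(p,q_2)$ satisfy $(A)$, and $q_1(X)=q_2(X)$ a.s. Since $\rho_{q_1}(X,a)=a$ for $a<1/2$, the estimate is $L^2$-consistent for $(p,q_1)$. This happens although the oracle average $\frac1n\sum_i\log(p(X_i)/q_1(X_i))$ has infinite variance. For $a=\frac12\lambda^{-3/2}$ and $0<x<e^{-\lambda}$ one has $\rho_{q_2}(x,a)\le2e^{-\lambda}$. Hence, for large $\lambda$,
$$
\Phi_{p,q_2}(2,a)\ge\lambda^{-3/2}\big(\lambda-\log(4\lambda^{3/2})\big)^2\to\infty,
$$
and the estimate is not $L^2$-consistent for $(p,q_2)$.
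\end{exa}

The criterion simplifies under a moment assumption. For a density $f$, set
$$
\Theta_f(x):=\log^+\big(\an x^df(x)\big)\le d\log\an x+\log^+f(x).
$$
This function is bounded if, for instance, $f$ is bounded and radially nonincreasing.

\begin{cor}\label{c1}
Let $(A)$ hold, $r>1$ and $\e\Theta_p^r(X)<\infty$. Then, for any $k,l\in\mathbb N$, relation \eqref{cons} holds if and only if $\e\big(\log^+\frac{p(X)}{q(X)}\big)^r<\infty$.
\end{cor}

Now let the sample sizes be linked. For $s\ge1$, $t>0$ and $u\ge1$, denote by $\mathcal C(s,t,u)$ the class of pairs $(p,q)$ satisfying $(A)$ and
$$
\e\Theta_p^s(X)<\infty,\qquad\e\Theta_q^t(Y)<\infty,\qquad\e\Big(\log^+\frac{p(X)}{q(X)}\Big)^u<\infty.
$$

\begin{thm}\label{th3}
Fix $d,k,l\in\mathbb N$, $r>1$, $s\ge1$, $t>0$, $u\ge1$ and integers $m_n\to\infty$. The relation
\begin{equation}\label{consn}
\lim_{n\to\infty}\e|\widehat D_{n,m_n}(k,l)-D|^r=0
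\end{equation}
holds for every pair in $\mathcal C(s,t,u)$ if and only if the following four conditions are met:
\begin{align*}
&{\rm(i)}\ \ r\le(k+1)s, &&{\rm(iii)}\ \ m_n^{r-s}=O\big(n^{(r-1)t}\big),\\
&{\rm(ii)}\ \ r\le s+lt, &&{\rm(iv)}\ \ (\log m_n)^{r-u}=O\big(n^{r-1}\big).
\end{align*}
If one of them fails, then $\limsup_n\e|\widehat D_{n,m_n}-D|^r=\infty$ for some pair of bounded densities in $\mathcal C(s,t,u)$.
\end{thm}

\begin{cor}\label{c2}
Consider all pairs for which $D$, both differential entropies, $\e\log\an X$ and $\e\log\an Y$ are finite. Let $r>1$ and $m_n\to\infty$. Then \eqref{consn} holds for all these pairs if and only if $r\le\min\{k,l\}+1$ and $m_n=O(n)$.
\end{cor}

We turn to the hypotheses of \cite{BD}. Let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and the infimum, over $\rho\in(0,R]$, of the average of $f$ on $B(x,\rho)$. Let $\log_{[N]}$ be the $N$-fold iterated logarithm, $e_{[0]}:=1$ and $e_{[N]}:=\exp e_{[N-1]}$. Put $G_N(z):=z\log_{[N]}z$ for $z>e_{[N-1]}$ and $G_N(z):=0$ otherwise. The functionals of \cite{BD} are
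\begin{gather*}
Q_{p,f}(\varepsilon,R):=\e M_f^\varepsilon(X,R),\qquad T_{p,f}(\varepsilon,R):=\e\, m_f^{-\varepsilon}(X,R),\\
K_{p,f}(\nu,N):=\iint_{\|x-y\|>e_{[N]}}G_N(\log^\nu\|x-y\|)\,p(x)f(y)\,dx\,dy.
\end{gather*}

\noindent
$(B)$ For some $\varepsilon,R>0$, both $Q_{p,f}(\varepsilon,R)$ and $T_{p,f}(\varepsilon,R)$ are finite for $f=p$ and $f=q$.

\vskip0.2cm
\noindent
$(K;\nu)$ For some $N\in\mathbb N$, both $K_{p,p}(\nu,N)$ and $K_{p,q}(\nu,N)$ are finite.

\vskip0.2cm
Theorem 1 of \cite{BD} derives asymptotic unbiasedness from $(B)$ and $(K;1)$. Theorem 2 of \cite{BD} derives \eqref{cons} with $r=2$ from $(B)$ and $(K;2)$.

\begin{rem}\label{r1}
\normalfont
Since $m_f\le f\le M_f$ almost everywhere, $(B)$ implies that $\log p(X)$ and $\log q(X)$ have all moments. Since $G_N(z)\ge z$ for large $z$, condition $(K;\nu)$ and the Fubini theorem give $\e\log^\nu\an X+\e\log^\nu\an Y<\infty$. Conversely, finiteness of these moments for some order greater than $\nu$ implies $(K;\nu)$. In particular, $(B)$ and $(K;\nu)$ with $\nu\ge1$ imply $(A)$.
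\end{rem}

\begin{cor}\label{c3}
Let $(A)$ and $(B)$ hold and $r>1$. Then, for any $k,l\in\mathbb N$, relation \eqref{cons} holds if and only if $\e\log^r\an X<\infty$.
\end{cor}

This contains Theorem 2 of \cite{BD}. It shows that, for unrelated sample sizes, the iterated logarithm can be dropped from that theorem, whereas the second logarithmic moment of $X$ is needed. For linked sample sizes one can go further.

\begin{thm}\label{th4}
Fix $d,k,l\in\mathbb N$, $r>1$, $\beta>0$, and let $m_n=\lceil n^\beta\rceil$. Set
$$
\nu^*:=\max\left\{1,\ \frac r{k+1},\ \frac r{l+1},\ \frac{\beta r}{\beta+r-1}\right\}.
$$
If $\nu\ge\nu^*$, then $(B)$ and $(K;\nu)$ imply \eqref{consn}. If $0<\nu<\nu^*$, then there is a bounded density $p=q$ satisfying $(B)$ and $(K;\nu)$ for which $\limsup_n\e|\widehat D_{n,m_n}|^r=\infty$, while $D=0$. For $r=2$ one has $\nu^*=\max\{1,2\beta/(1+\beta)\}$ whatever $d$, $k$ and $l$ are.
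\end{thm}

\begin{exa}\label{ex2}
\normalfont
Let $d=1$. Let $p=q$ be the mixture of the uniform densities on the segments $[\exp(8^j)-1,\exp(8^j)+1]$, $j\ge1$, with weights $16^{-j}$, and on $[-1,1]$ with weight $14/15$. Then $(B)$ and $(K;1)$ hold and, for any fixed $k,l$,
\begin{equation}\label{sq}
c\,\frac{\sqrt m}n-o(1)\le\e\widehat D^2_{n,m}\le C\,\frac{\sqrt m}n+o(1),\qquad\min\{n,m\}\to\infty.
\end{equation}
This is verified in the Appendix.
\end{exa}

\begin{rem}\label{r2}
\normalfont
The Kozachenko--Leonenko estimate equals $\log V_d-\psi(k)+\frac1n\sum_i(W_i+d\log\an{X_i})$. Under $(A)$ one has $W_i\in L^2$ for large $n$, see \eqref{Jpp}. So this estimate is then not square integrable if $\e\log^2\an X=\infty$, as in Example \ref{ex2}. Consequently Theorem \ref{th4} cannot be obtained by treating the entropy and the cross-entropy separately.
\end{rem}

\section{Proof of Theorem \ref{th1}}

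For $f=p$ and $f=q$, introduce
$$
F_f^{\pm}(x):=\sup_{0<\rho\le\an x/2}\left(\log\frac{\rho^d}{\an x^d\int_{B(x,\rho)}f(y)\,dy}\right)^{\pm}.
$$
We use two lemmas, both proved in the Appendix.

\begin{lem}\label{l1}
Let $(A)$ hold, $f\in\{p,q\}$ and $\gamma\ge1$.

\noindent
$1)$ If $\e\Theta_p^\gamma(X)<\infty$, then $\e F_f^-(X)^\gamma<\infty$.

\noindent
$2)$ If $\e\big(\log^+\frac{p(X)}{f(X)}\big)^\gamma<\infty$, then $\e F_f^+(X)^\gamma<\infty$.

\noindent
Both hypotheses are fulfilled for $\gamma=1$.
\end{lem}

Put $U_i:=\QQ(B(X_i,V_{m,l}(i)))$. Let $\kappa_m$ be the $l$-th smallest of $\log\an{Y_1},\ldots,\log\an{Y_m}$, and set
$$
\eta_i^Y:=|\log(mU_i)|+d\kappa_m+d\log2.
$$

\begin{lem}\label{l2}
Let $(A)$ hold.

\noindent
$1)$ The variable $U_i$ is independent of $X_i$ and has the beta law with parameters $l$ and $m-l+1$. Moreover, $V_{m,l}(i)=\rho_q(X_i,U_i)$ a.s.

\noindent
$2)$ For each $\gamma\ge1$, one has $\limsup_{m\to\infty}\|\eta_1^Y\|_\gamma<\infty$.

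\noindent
$3)$ Almost surely,
\begin{equation}\label{two}
-F_q^-(X_i)-\eta_i^Y\le Z_i\le\min\{F_q^+(X_i),\log m\}+\eta_i^Y.
\end{equation}
\end{lem}

Lemma \ref{l2} also applies to $W_i$, with $(q,m,l)$ replaced by $(p,n-1,k)$ and the $Y_j$ replaced by $X_j$, $j\ne i$. Denote the corresponding variables by $\widetilde U_i$ and $\eta_i^X$. Set $\eta_i:=\eta_i^X+\eta_i^Y$ and $F_i:=(F_p^++F_p^-+F_q^++F_q^-)(X_i)$. The $F_i$ are i.i.d., and for every $\gamma\ge1$
\begin{equation}\label{dom}
|Z_i|+|W_i|\le F_i+\eta_i,\qquad\e F_1<\infty,\qquad\|\eta_i\|_\gamma=\|\eta_1\|_\gamma=O(1).
\end{equation}
In this section all limits are taken as $\min\{n,m\}\to\infty$. The proof has five steps.

\vskip0.2cm
{\it Step 1}. We show that $\widehat D_{n,m}\to D$ in probability. Set $h_f(x):=-\log(V_d\an x^df(x))$. By the Lebesgue differentiation theorem, $|h_f(X_i)|\le F_i$ a.s. for $f=p,q$. Write
\begin{equation}\label{dec}
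Z_i=\log(mU_i)+h_q(X_i)+\log\frac{V_dV^d_{m,l}(i)\,q(X_i)}{U_i}.
\end{equation}
For $\PP$-almost every $x$, the point $x$ is a Lebesgue point of $q$ and $q(x)>0$. Every ball centered at such a point has positive $\QQ$-measure. Hence $V_{m,l}(1)\to0$ a.s., and the last term of \eqref{dec} with $i=1$ tends to zero a.s. Its modulus is at most $2F_1+2\eta_1$, so it tends to zero in $L^1$ by \eqref{dom}. The same is true for the average of these identically distributed terms. The average of $h_q(X_i)$ tends to $\e h_q(X)$.

Condition on $X_1=x$, $X_2=y$, where $x\ne y$ are points of the above kind, and fix $a,b>0$. For large $m$ the balls $B(x,\rho_q(x,a/m))$ and $B(y,\rho_q(y,b/m))$ are disjoint. The numbers of the $Y_j$ in them converge jointly in law to independent Poisson variables with means $a$ and $b$. Up to a null event, $\{mU_1\le a,\,mU_2\le b\}$ means that both numbers are at least $l$. So $(mU_1,mU_2)$ converges in law to a pair of independent gamma variables with shape $l$ and scale $1$. The logarithm of such a variable has mean $\psi(l)$. All moments of $\log(mU_i)$ are bounded, whence
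$$
\e\Big(\frac1n\sum_{i=1}^n\log(mU_i)-\psi(l)\Big)^2\le\frac Cn+\big|\e(\log(mU_1)-\psi(l))(\log(mU_2)-\psi(l))\big|\to0.
$$
Thus $\frac1n\sum_iZ_i\to\psi(l)+\e h_q(X)$ in probability.

The same argument applies to $W_i$ and $(n-1)\widetilde U_i$. One counts $X_3,\ldots,X_n$ in balls of $\PP$-measure $a/(n-1)$ and $b/(n-1)$. For large $n$ these balls are disjoint, so neither contains the center of the other. We obtain $\frac1n\sum_iW_i\to\psi(k)+\e h_p(X)$ in probability. It remains to note that $\e h_q(X)-\e h_p(X)=D$.

\vskip0.2cm
{\it Step 2}. We separate the exceptional observations. Put
$$
\EE:=\{i\le n:F_i>n\},\qquad\pi_n:=\p(F_1>n).
$$
Since $\e F_1<\infty$, one has $n\pi_n\to0$. The cardinality $|\EE|$ is binomial, and $1\le\e e^{|\EE|}\le\exp\{(e-1)n\pi_n\}\to1$. Therefore
\begin{equation}\label{few}
\e|\EE|^\gamma\to0\quad\mbox{for every }\gamma\ge1.
\end{equation}
The inequality $e^z\le1+(e-1)z$, $z\in[0,1]$, also gives
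\begin{equation}\label{expo}
\e\exp\Big\{\frac1n\sum_{i=1}^n\min\{F_i,n\}\Big\}\le\exp\{(e-1)\e F_1\}.
\end{equation}
Let $D^0_{n,m}:=\psi(k)-\psi(l)+\frac1n\sum_{i\notin\EE}(Z_i-W_i)$. By \eqref{dom} and \eqref{expo}, $\|D^0_{n,m}\|_{2r}=O(1)$. By Step 1 and \eqref{few}, $D^0_{n,m}\to D$ in probability. Hence
\begin{equation}\label{good}
\|D^0_{n,m}-D\|_r\to0.
\end{equation}
Furthermore, as $r>1$, dominated convergence yields
\begin{equation}\label{good2}
\frac1{n^r}\,\e\sum_{i\notin\EE}(|Z_i|^r+|W_i|^r)\le C\,\e\Big[F_1\Big(\frac{F_1}n\Big)^{r-1}\ind\{F_1\le n\}\Big]+\frac C{n^{r-1}}\to0.
\end{equation}

\vskip0.2cm
{\it Step 3}. We show that large values of $|W_i|$ come from groups of $k+1$ exceptional points. For $I\subset\{1,\ldots,n\}$ with $|I|=k+1$, put
$$
\Delta_I:=d\log^+\frac{\min_{j\in I}\an{X_j}}{{\rm diam}\{X_j:j\in I\}}.
$$
Let $\Delta_i^*$ be the maximum of $\Delta_I$ over such $I$ with $i\in I\subset\EE$, and let $\Delta_i^*:=0$ if there are none. We claim that, for all $i\le n$,
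\begin{equation}\label{group}
|W_i+\Delta_i^*|\le\Xi:=n+\log n+\max_{j\le n}\eta_j+d\log4.
\end{equation}
If $j\in I$, then $R_{n,k}(j)$ does not exceed the diameter in the definition of $\Delta_I$. Consequently,
\begin{equation}\label{WD}
W_j\le\log n-\Delta_I\quad\mbox{whenever }j\in I\mbox{ and }\Delta_I>0.
\end{equation}
If $\Delta_i^*>0$, this gives $W_i+\Delta_i^*\le\log n$. If $\Delta_i^*=0$, then $W_i+\Delta_i^*\le\log n+\eta_i$ by the analogue of \eqref{two}. So $W_i+\Delta_i^*\le\Xi$.

We pass to the lower bound. If $R_{n,k}(i)>\an{X_i}/2$, then $W_i\ge-d\log2$ and we are done. Otherwise let $I$ consist of $i$ and the indices of the $k$ nearest neighbors of $X_i$. The corresponding diameter is at most $2R_{n,k}(i)$, and $\an{X_j}\ge\an{X_i}/2$ for $j\in I$. Hence
$$
W_i\ge-\Delta_I-d\log4.
$$
If $I\subset\EE$, then $\Delta_I\le\Delta_i^*$. If there is $j\in I\setminus\EE$, then \eqref{WD} and \eqref{dom} give $\Delta_I\le\log n+|W_j|\le\log n+n+\eta_j$. In both cases $W_i+\Delta_i^*\ge-\Xi$, and \eqref{group} is proved.

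Since $\|\max_j\eta_j\|_{2r}\le n^{1/(2r)}\|\eta_1\|_{2r}$, one has $\|\Xi\|_{2r}=O(n)$. By \eqref{few} and the Cauchy--Schwarz inequality,
\begin{equation}\label{err}
\Big\|\sum_{i\in\EE}|W_i+\Delta_i^*|\Big\|_r\le\big\||\EE|\,\Xi\big\|_r=o(n).
\end{equation}
Set $S:=\sum_{i\in\EE}Z_i$ and $S':=\sum_{i\in\EE}\Delta_i^*$. Relations \eqref{good} and \eqref{err} imply
\begin{equation}\label{red}
\Big\|\widehat D_{n,m}-D-\frac{S+S'}n\Big\|_r\to0.
\end{equation}

\vskip0.2cm
{\it Step 4}. We evaluate $\|S+S'\|_r$. Fix $j\in\{1,k+1\}$. For each $j$-element set $I$, let $g_I$ be a nonnegative measurable function of $(X_i)_{i\in I}$ and $Y_1,\ldots,Y_m$. Put $\Sigma:=\sum_{I\subset\EE,\,|I|=j}g_I$. The variable $|\EE\setminus I|$ is independent of $g_I\ind\{I\subset\EE\}$. On the event $\{I\subset\EE,\,|\EE|>j\}$ one has $|\EE|\le(j+1)|\EE\setminus I|$. Therefore
\begin{equation}\label{ind}
\e\big[\Sigma\,\ind\{|\EE|=j\}\big]=(1-\pi_n)^{n-j}\,\e\Sigma,\qquad
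\e\big[|\EE|^r\,\Sigma\,\ind\{|\EE|>j\}\big]\le(j+1)^r\,\e|\EE|^r\;\e\Sigma.
\end{equation}
The factors in front of $\e\Sigma$ tend to $1$ and $0$, respectively. We apply \eqref{ind} to $g_{\{i\}}=|Z_i|^r$ and to $g_I=\Delta_I^r$. Denote the two values of $\e\Sigma$ by $\alpha$ and $\alpha'$, and put $\Gamma:=\alpha+(k+1)^r\alpha'$.

Let $S_0:=S\,\ind\{|\EE|=1\}$ and $S_0':=S'\,\ind\{|\EE|=k+1\}$. These variables are supported on disjoint events, and $S_0'=(k+1)\Delta_{\EE}$ on the second one. Thus
$$
\e|S_0+S_0'|^r=\e|S_0|^r+\e|S_0'|^r=(1+o(1))\Gamma.
$$
Since $S'=0$ when $|\EE|\le k$, we also have
$$
|S-S_0|^r\le|\EE|^r\,\ind\{|\EE|>1\}\sum_{i\in\EE}|Z_i|^r,\qquad
|S'-S_0'|^r\le|\EE|^r\,\ind\{|\EE|>k+1\}\!\!\sum_{I\subset\EE,\,|I|=k+1}\!\!\Delta_I^r.
$$
If $\Gamma<\infty$, then \eqref{ind} and the Minkowski inequality give
\begin{equation}\label{SS}
\|S+S'\|_r=(1+o(1))\,\Gamma^{1/r}.
\end{equation}
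If $\alpha=\infty$, then $S+S'\notin L^r$, because $(S+S')\ind\{|\EE|=1\}=S_0\notin L^r$. If $\alpha<\infty$ and $\alpha'=\infty$, then $S\in L^r$ and $S'\notin L^r$. So \eqref{SS} remains true for $\Gamma=\infty$.

\vskip0.2cm
{\it Step 5}. Finally we compare $\Gamma$ with $\mathcal R_{n,m}$. By \eqref{good2},
\begin{equation}\label{al}
n\,\e|Z_1|^r=\alpha+o(n^r).
\end{equation}
The sum $\sum_{i\in\EE}(\Delta_i^*)^r$ vanishes if $|\EE|\le k$, equals $(k+1)\Delta_\EE^r$ if $|\EE|=k+1$, and never exceeds $|\EE|\sum_{I\subset\EE}\Delta_I^r$. By \eqref{ind} its mean is $(1+o(1))(k+1)\alpha'$. Apply the Minkowski inequality in $L^r(\Omega\times\{1,\ldots,n\})$, with counting measure on the second factor. In view of \eqref{good2} and \eqref{err} we get
\begin{equation}\label{al2}
(n\,\e|W_1|^r)^{1/r}=(1+o(1))\big((k+1)\alpha'\big)^{1/r}+o(n).
\end{equation}
For quantities $x,y\in[0,\infty]$ depending on $n$ and $m$, the relation $x=(1+o(1))y+o(1)$ is symmetric, transitive and equivalent to the same relation between $x^r$ and $y^r$. Hence \eqref{al} and \eqref{al2} show that $\mathcal R_{n,m}=(1+o(1))n^{-r}\Gamma+o(1)$. By \eqref{red} and \eqref{SS}, the same holds with $\e|\widehat D_{n,m}-D|^r$ in place of $\mathcal R_{n,m}$. All remainders are finite for large $n$ and $m$. The theorem follows. $\square$

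\begin{rem}\label{r3}
\normalfont
By Step 1, under $(A)$ a failure of $L^r$-consistency is caused by events of vanishing probability. It disappears if each logarithm in \eqref{est} is clipped to $[-n,n]$. Indeed, the clipped estimate has bounded moments of every order for large $n,m$, by \eqref{dom} and \eqref{expo}. It differs from $\widehat D_{n,m}$ with probability at most $n\p(F_1>n/2)+n\p(\eta_1>n/2)\to0$.
\end{rem}

\section{Proof of Theorem \ref{th2}}

The following bounds are used here and in the next two sections. They are proved in the Appendix.

\begin{lem}\label{l3}
Let $(A)$ hold, $r>1$, $s\ge1$, $t>0$, $u\ge1$ and $m\to\infty$.

\noindent
$1)$ If $\e\big(\log^+\frac{p(X)}{q(X)}\big)^u<\infty$, then $\e(Z_1^+)^r$ is $O(1)$ for $r\le u$ and $o((\log m)^{r-u})$ for $r>u$.

\noindent
$2)$ If $\e\Theta_p^s(X)<\infty$ and $r\le s$, then $\e(Z_1^-)^r=O(1)$.

\noindent
$3)$ If $s<r\le s+lt$, then $\e(Z_1^-)^r=o(m^{(r-s)/t})$ in each of the following cases:

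{\rm(a)} $\e\Theta_p^s(X)$ and $\e\Theta_q^t(Y)$ are finite;

{\rm(b)} $\e\log^s\an X$, $\e\log^t\an Y$ and, for some $\varepsilon,R>0$, $Q_{p,q}(\varepsilon,R)$ are finite.
\end{lem}

Apply the lemma to the pair $(p,p)$ with rank $k$, $t=s$ and $u=r$. Since $(r-s)/s\le r-1$, we obtain
\begin{equation}\label{Jpp}
J_{p,p}(r,n-1,k)=o(n^{r-1})\quad\mbox{if }s\ge1,\ \ \e\Theta_p^s(X)<\infty\ \mbox{ and }\ 1<r\le(k+1)s.
\end{equation}
Under $(A)$ one can always take $s=1$. By Theorem \ref{th1}, property \eqref{cons} means that $\mathcal R_{n,m}\to0$. The double limit of $n^{1-r}J_{p,q}(r,m,l)$ is zero if and only if
\begin{equation}\label{Jb}
\limsup_{m\to\infty}\e|Z_1|^r<\infty.
\end{equation}
So it suffices to show that \eqref{Jb} and \eqref{crit} are equivalent. The function $\Lambda(x,a):=d\log(\rho_q(x,a)/\an x)$ is nondecreasing in $a$. By Lemma \ref{l2},
$$
Z_1=\Lambda(X_1,U_1)+\log m,\qquad\Phi_{p,q}(r,a)=\e|\Lambda(X_1,a)-\log a|^r,
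$$
where $X_1$ and $U_1$ are independent.

\vskip0.2cm
{\it Step 1}. Assume \eqref{Jb}. For small $a$ take $m=\lceil1/a\rceil$. As $mU_1$ has a gamma limit law, both $\p(U_1\ge a)$ and $\p(U_1\le a)$ exceed a constant $c>0$. Bound $Z_1^+$ from below on the first event and $Z_1^-$ on the second. Monotonicity of $\Lambda$ gives
$$
\e|Z_1|^r\ge c\,\e|\Lambda(X_1,a)+\log m|^r.
$$
Since $|\log(ma)|\le\log2$, condition \eqref{crit} follows.

\vskip0.2cm
{\it Step 2}. Assume that $\Phi_{p,q}(r,a)\le C$ for $0<a\le a_0$. Then
$$
\e\big[|Z_1|^r\ind\{U_1\le a_0\}\big]\le2^r\big(C+\e|\log(mU_1)|^r\big)=O(1).
$$
On the event $\{U_1>a_0\}$, monotonicity and \eqref{two} give $|Z_1|\le\log m+|\Lambda(X_1,a_0)|+\eta_1^Y$. Here $\Lambda(X_1,a_0)\in L^r$, $\|\eta_1^Y\|_r=O(1)$ and $\p(U_1>a_0)\le l/(ma_0)$. This proves \eqref{Jb}. $\square$

\vskip0.2cm
{\it Proof of Corollaries \ref{c1} and \ref{c3}}. For $\PP$-almost all $x$, the Lebesgue differentiation theorem gives $\rho_q^d(x,a)/a\to1/(V_dq(x))$ as $a\to0$. By Theorem \ref{th2} and the Fatou lemma, \eqref{cons} implies
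\begin{equation}\label{nec}
\e\big|\log(\an X^dq(X))\big|^r<\infty.
\end{equation}
Since $\log^+\frac{p(x)}{q(x)}\le\Theta_p(x)+|\log(\an x^dq(x))|$, this proves necessity in Corollary \ref{c1}. Sufficiency follows from Theorem \ref{th1}, relation \eqref{Jpp} and parts 1), 2) of Lemma \ref{l3} with $s=u=r$. Under $(B)$, the variables $\log p(X)$ and $\log q(X)$ have all moments. Then \eqref{nec} means that $\e\log^r\an X<\infty$, and this condition is sufficient by Corollary \ref{c1}. $\square$

\section{Proof of Theorem \ref{th3}}

{\it Step 1}. Let (i)--(iv) hold and $(p,q)\in\mathcal C(s,t,u)$. By (i) and \eqref{Jpp}, $\e|W_1|^r=o(n^{r-1})$. For $m=m_n$, Lemma \ref{l3} gives $\e(Z_1^-)^r=o(n^{r-1})$ by (ii) and (iii), and $\e(Z_1^+)^r=o(n^{r-1})$ by (iv). Hence $\mathcal R_{n,m_n}\to0$, and \eqref{consn} follows from Theorem \ref{th1}.

\vskip0.2cm
{\it Step 2}. We describe the counterexamples. By Theorem \ref{th1} it is enough to achieve $\limsup_n\mathcal R_{n,m_n}=\infty$. Take numbers $0=b_0<b_1<\ldots$ with $b_{j+1}-b_j\ge4$. Let $B_j$ be the unit ball centered at $(b_j,0,\ldots,0)$, and put
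\begin{equation}\label{mix}
p(x):=\frac1{V_d}\sum_{j\ge0}w_j\ind\{x\in B_j\},\qquad q(x):=\frac1{V_d}\sum_{j\ge0}v_j\ind\{x\in B_j\}.
\end{equation}
We will choose $w_j,v_j\in(0,2^{-j-1}]$ for $j\ge1$. The weights $w_0,v_0\ge1/2$ are then determined by normalization. Both densities are bounded by $1/V_d$.

Suppose first that
\begin{equation}\label{far}
b_j=e^{L_j}\ \ (j\ge1),\qquad L_1\ge2,\qquad L_{j+1}\ge L_j+1.
\end{equation}
Then $L_j\le\log\an x\le L_j+1$ on $B_j$. If $B_j$ contains $X_1$ and at least $l$ of $Y_1,\ldots,Y_m$, then $V_{m,l}(1)\le2$ and $Z_1\le\log(2^dm)-dL_j$. Therefore
\begin{equation}\label{low}
J_{p,q}(r,m,l)\ge(L_j/2)^r\,w_j\,\p\big({\sf Bin}(m,v_j)\ge l\big)\quad\mbox{whenever }L_j\ge2\log(2^dm).
\end{equation}
The binomial probability is at least $v_j^l$. If $mv_j\le1/2$, it is also at least
\begin{equation}\label{bin}
\binom mlv_j^l(1-v_j)^m\ge\frac12\Big(\frac{mv_j}l\Big)^l.
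\end{equation}
In Steps 3 and 4 we take
\begin{equation}\label{wv}
w_j=2^{-j-1}L_j^{-s},\qquad v_j=2^{-j-1}L_j^{-t},\qquad j\ge1.
\end{equation}
Then $\e\log^s\an X$ and $\e\log^t\an Y$ are finite. On $B_j$, $j\ge1$, one has $\log^+(p/q)\le t\log L_j$, so $\log^+(p(X)/q(X))$ has all moments. Thus $(p,q)\in\mathcal C(s,t,u)$.

\vskip0.2cm
{\it Step 3}. Let (i) or (ii) fail. Take $L_j=2^{j^2}$. For fixed $m\ge l$ and all large $j$, inequality \eqref{low} gives
$$
J_{p,q}(r,m,l)\ge c\,2^{-j(l+1)}L_j^{r-s-lt}.
$$
If $r>s+lt$, then $J_{p,q}(r,m,l)=\infty$ for all $m$. If $r>(k+1)s$, the same bound for the pair $(p,p)$ and rank $k$ gives $J_{p,p}(r,n-1,k)=\infty$ for all $n$.

\vskip0.2cm
{\it Step 4}. Let (iii) fail. Then $r>s$, and we can choose $n_1<n_2<\ldots$ with
$$
m_{n_j}^{(r-s)/t}\ge j\,2^{j(l+1)}n_j^{r-1}.
$$
Since $m_n\to\infty$, we can also arrange that $m_{n_j}\ge l$ and that $L_j:=m_{n_j}^{1/t}$ satisfy \eqref{far} and $L_j\ge2\log(2^dm_{n_j})$. Now $m_{n_j}v_j=2^{-j-1}$. By \eqref{low} and \eqref{bin},
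$$
J_{p,q}(r,m_{n_j},l)\ge c\,2^{-j(l+1)}m_{n_j}^{(r-s)/t}\ge c\,j\,n_j^{r-1}.
$$

\vskip0.2cm
{\it Step 5}. Let (iv) fail. Then $r>u$. Choose $n_1<n_2<\ldots$ so that $m_{n_j}\ge l$ and $\ell_j:=\log m_{n_j}$ satisfy
$$
\ell_j\ge2d\log(4j+2),\qquad\ell_j^{r-u}\ge j\,2^jn_j^{r-1}.
$$
In \eqref{mix} take $b_j=4j$, $w_j=2^{-j-1}\ell_j^{-u}$ and $v_j=2^{-j-1}/m_{n_j}$. All moments of $\|X\|$ and $\|Y\|$ are finite, and $\log^+(p/q)\le\ell_j$ on $B_j$, $j\ge1$. Hence $(p,q)\in\mathcal C(s,t,u)$. Let $m=m_{n_j}$. With probability at least $w_j/2$, the ball $B_j$ contains $X_1$ and none of $Y_1,\ldots,Y_m$. On this event $V_{m,l}(1)\ge2$ and $Z_1\ge\ell_j-d\log(4j+2)\ge\ell_j/2$. Thus $J_{p,q}(r,m_{n_j},l)\ge c\,2^{-j}\ell_j^{r-u}\ge c\,j\,n_j^{r-1}$. $\square$

\vskip0.2cm
{\it Proof of Corollary \ref{c2}}. The pairs in question belong to $\mathcal C(1,1,1)$. For $s=t=u=1$, conditions (i)--(iv) reduce to $r\le\min\{k,l\}+1$ and $m_n=O(n)$. The corresponding counterexamples have bounded densities and finite $\e\log\an X$ and $\e\log\an Y$. So their entropies are finite. $\square$

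\section{Proof of Theorem \ref{th4}}

{\it Step 1}. For $s=t\ge1$ and $m_n=\lceil n^\beta\rceil$, condition (iii) reads $\beta(r-s)\le(r-1)s$. Hence (i)--(iii) together are equivalent to $s\ge\nu^*$.

Let $(B)$ and $(K;\nu)$ hold with $\nu\ge\nu^*$. By Remark \ref{r1}, $(A)$ holds, the variables $\log\an X$, $\log\an Y$ and $\Theta_p(X)$ have moments of order $\nu$, and $\log(p(X)/q(X))$ has all moments. Apply \eqref{Jpp} and parts 1), 2), 3b) of Lemma \ref{l3} with $s=t=\nu$ and $u=r$. We get $\mathcal R_{n,m_n}\to0$, which gives \eqref{consn}.

\vskip0.2cm
{\it Step 2}. Any density $p=q$ of the form \eqref{mix} satisfies $(B)$. Indeed, $M_p\le1/V_d$. For $x\in B_j$ and $\rho\le1$, the set $B(x,\rho)\cap B_j$ contains a ball of radius $\rho/2$. So $m_p(x,1)\ge2^{-d}w_j/V_d$ and $T_{p,p}(1/2,1)\le C\sum_jw_j^{1/2}<\infty$.

Let $\nu<\nu^*$ and $\nu^*>1$. Choose $s=t$ with $\max\{\nu,1\}<s<\nu^*$. One of (i)--(iii) fails, so Step 3 or Step 4 of Section 5 provides a pair with $\limsup_n\e|\widehat D_{n,m_n}-D|^r=\infty$. By \eqref{wv}, $p=q$. Condition $(K;\nu)$ holds by Remark \ref{r1}, since $s>\nu$.

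\vskip0.2cm
{\it Step 3}. It remains to consider $\nu<\nu^*=1$. Then $\beta\le1$ and $m_n\le n$. The example will violate $(A)$, so we argue directly. Fix $s=t\in(\nu,1)$ and use \eqref{mix}, \eqref{far}, \eqref{wv} with $L_j:=(2^{-j-1}n_j)^{1/s}$, so that $w_j=v_j=1/n_j$. Put $L_0:=0$ and $n_0:=1$. Since $1/s>1$, integers $n_j$ can be chosen successively so that
$$
n_j\ge\max\{2n_{j-1},e^{L_{j-1}}\},\qquad L_j\ge\max\{L_{j-1}+2,\ n_j\log^2n_j\}.
$$
As in Step 2, conditions $(B)$ and $(K;\nu)$ hold.

Let $n=n_j$ and $m=m_n$, with $j$ large. Consider the event that exactly $k+1$ of $X_1,\ldots,X_n$ lie in $B_j$ and all other observations of both samples lie in $B_0\cup\ldots\cup B_{j-1}$. As $\sum_{i\ge j}w_i\le2/n$, its probability is at least
$$
\binom n{k+1}n^{-k-1}(1-2/n)^{2n}\ge c>0.
$$
On this event $R_{n,k}(i)\le n+2$ for all $i$, and $V_{m,l}(i)\ge e^{L_j}-n-2\ge e^{L_j}/2$ when $X_i\in B_j$. Since $q\le1/V_d$, the probability that some $V_{m,l}(i)$ is less than $n^{-3}$ is at most $n^{2-3d}\le1/n$. So, with probability at least $c/2$,
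$$
\widehat D_{n,m}\ge L_j/n-C\log n\ge\log^2n-C\log n.
$$
Therefore $\e|\widehat D_{n_j,m_{n_j}}|^r\to\infty$. $\square$

\appendix

\section{Proofs of auxiliary results}

We use the measures $\sigma_0(dy):=\an y^{-d}dy$ and $\sigma_1(dy):=(1+\log\an y)^{-2}\sigma_0(dy)$. The second one is finite. If $\rho\le\an x/2$, then $\an x/2\le\an y\le3\an x/2$ for $y\in B(x,\rho)$. For such $\rho$,
\begin{equation}\label{sig}
\sigma_0(B(x,\rho))\le C\frac{\rho^d}{\an x^d},\qquad\frac{\rho^d}{\an x^d}\le C(1+\log\an x)^2\,\sigma_1(B(x,\rho)).
\end{equation}

{\it Proof of Lemma \ref{l1}}. For Radon measures $\sigma,\tau$ on $\RR^d$ and $x$ in the support of $\tau$, put
$$
\mathcal M_{\sigma,\tau}(x):=\sup_{\rho>0}\frac{\sigma(B(x,\rho))}{\tau(B(x,\rho))}.
$$
The weak type inequality for centered maximal functions (\cite{Mattila}, Theorem 2.19) states that $\tau(\mathcal M_{\sigma,\tau}>z)\le C_d\,\sigma(\RR^d)/z$ for $z>0$. Suppose that $\sigma$ is finite, $\tau$ has a Lebesgue density $g$, and $\PP\ll\tau$. On the set $\{p\le e^\lambda g\}$ one has $\PP\le e^\lambda\tau$, whence
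$$
\PP(\mathcal M_{\sigma,\tau}>e^{2\lambda})\le\PP(p>e^\lambda g)+C_d\,\sigma(\RR^d)e^{-\lambda},\qquad\lambda>0.
$$
Consequently,
\begin{equation}\label{max}
\log^+\frac{p(X)}{g(X)}\in L^\gamma\quad\Longrightarrow\quad\log^+\mathcal M_{\sigma,\tau}(X)\in L^\gamma.
\end{equation}
Let $\mathbb F$ be the law with density $f$. By \eqref{sig}, for $\PP$-almost all $x$,
\begin{gather*}
F_f^-(x)\le C+\log^+\mathcal M_{\mathbb F,\sigma_0}(x),\\
F_f^+(x)\le C+2\log(1+\log\an x)+\log^+\mathcal M_{\sigma_1,\PP}(x)+\log^+\mathcal M_{\PP,\mathbb F}(x).
\end{gather*}
Statement 1) follows from \eqref{max} with $g(x)=\an x^{-d}$. The variable $\log(1+\log\an X)$ has all moments by $(A)$. So statement 2) follows from \eqref{max} with $g=p$ and $g=f$. Finally, $(A)$ gives $\e\Theta_p(X)<\infty$ and
$$
\e\log^+\frac{p(X)}{q(X)}=D+\e\log^+\frac{q(X)}{p(X)}\le D+\e\frac{q(X)}{p(X)}\le D+1.\quad\square
$$

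{\it Proof of Lemma \ref{l2}}. 1) Given $X_i=x$, the distances $\|Y_j-x\|$ have the continuous distribution function $\rho\mapsto\QQ(B(x,\rho))$ and the quantile function $\rho_q(x,\cdot)$. By the probability integral transform, $U_i$ is the $l$-th smallest of $m$ independent uniform variables on $[0,1]$, whatever $x$ is. For the same reason $V_{m,l}(i)=\rho_q(x,U_i)$ a.s.

2) The union bound gives $\p(mU_i<z)\le z$, and the Markov inequality gives $\p(mU_i>z)\le l/z$. So $\p(|\log(mU_i)|>\lambda)\le(l+1)e^{-\lambda}$. Next,
$$
\p(\kappa_m>\lambda)\le\binom m{l-1}\big(\lambda^{-\delta}\,\e\log^\delta\an Y\big)^{m-l+1}.
$$
Thus $\kappa_m\in L^\gamma$ as soon as $\delta(m-l+1)>\gamma$. It remains to note that $\kappa_m$ is nonnegative and nonincreasing in $m$.

3) Write $x=X_i$ and $V=V_{m,l}(i)$. At least $l$ of the $Y_j$ satisfy $\|x-Y_j\|\le\an x\an{Y_j}\le\an xe^{\kappa_m}$. Hence $V\le\an xe^{\kappa_m}$ and $Z_i\le\log m+d\kappa_m$. Further,
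$$
Z_i=\log(mU_i)+\log\frac{V^d}{\an x^d\,\QQ(B(x,V))}.
$$
If $V\le\an x/2$, the last term lies between $-F_q^-(x)$ and $F_q^+(x)$. Otherwise it is at least $-d\log2$ and at most
$$
d\kappa_m-\log\QQ(B(x,\an x/2))\le d\kappa_m+d\log2+F_q^+(x).\quad\square
$$

{\it Proof of Lemma \ref{l3}}. If $\xi\ge0$, $\e\xi^u<\infty$ and $r>u$, then $\e\min\{\xi,y\}^r=o(y^{r-u})$ as $y\to\infty$, by dominated convergence. With this observation, statements 1) and 2) follow from \eqref{two}, Lemma \ref{l1} and part 2) of Lemma \ref{l2}.

To prove 3), let $\lambda\ge\lambda_0$, where $\lambda_0\ge4d\log2$ is a large constant. Put $\rho:=\an{X_1}(e^{-\lambda}/m)^{1/d}$, so that $\rho\le\an{X_1}/2$. If $Z_1<-\lambda$, then $B(X_1,\rho)$ contains at least $l$ of $Y_1,\ldots,Y_m$.

(a) By \eqref{sig},
$$
\QQ\big(B(X_1,\rho)\cap\{\Theta_q\le\lambda/2\}\big)\le e^{\lambda/2}\sigma_0(B(X_1,\rho))\le Ce^{-\lambda/2}/m.
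$$
So, outside an event of probability at most $Ce^{-\lambda/2}$, the inequality $Z_1<-\lambda$ forces at least $l$ of the $Y_j$ to satisfy $\Theta_q(Y_j)>\lambda/2$. The latter event is independent of $X_1$. By the union bound and the Markov inequality, its probability is at most $\min\{1,Cm\lambda^{-t}\}^l$. By \eqref{two}, $Z_1<-\lambda$ also forces $\eta_1^Y>\lambda/2$ or $F_q^-(X_1)>\lambda/2$. Hence
\begin{equation}\label{ta}
\p(Z_1<-\lambda)\le Ce^{-\lambda/2}+\p(2\eta_1^Y>\lambda)+\p(2F_q^-(X)>\lambda)\min\{1,Cm\lambda^{-t}\}^l.
\end{equation}

(b) We may assume that $\varepsilon\le1$. If $2d\log\an{X_1}\le\lambda$, then $\rho^d\le e^{-\lambda/2}/m\le R^d$. Given such $X_1$, the probability that $B(X_1,\rho)$ contains some $Y_j$ is at most
$$
\min\{1,V_dM_q(X_1,R)e^{-\lambda/2}\}\le\big(V_dM_q(X_1,R)\big)^\varepsilon e^{-\varepsilon\lambda/2}.
$$
If $2d\log\an{X_1}>\lambda$, then $4d\log\an y>\lambda$ for all $y\in B(X_1,\rho)$. Therefore
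\begin{equation}\label{tb}
\p(Z_1<-\lambda)\le Ce^{-\varepsilon\lambda/2}+\p(2d\log\an X>\lambda)\min\{1,m\,\p(4d\log\an Y>\lambda)\}^l.
\end{equation}

Multiply \eqref{ta} or \eqref{tb} by $r\lambda^{r-1}$ and integrate over $\lambda\ge\lambda_0$. In both cases we obtain
$$
\e(Z_1^-)^r\le O(1)+r\,m^{(r-s)/t}\int_0^\infty\lambda^{s-1}\,\p(\xi>\lambda)\,\omega(\lambda m^{-1/t})\,d\lambda,
$$
where $\omega(z):=z^{r-s}\min\{1,Cz^{-t}\}^l$, and $\xi$ is $2F_q^-(X)$ or $2d\log\an X$, respectively. In both cases $\e\xi^s<\infty$. Since $0<r-s\le lt$, the function $\omega$ is bounded and $\omega(0+)=0$. The integral tends to zero by dominated convergence. $\square$

\vskip0.2cm
{\it Verification of Example \ref{ex2}}. The density has the form \eqref{mix}, \eqref{far} with $L_j=8^j$ and $w_j=v_j=16^{-j}$. It satisfies $(B)$ by Step 2 of Section 6. Moreover, $\p(\log\an X>\lambda)\le C\lambda^{-4/3}$, so $(K;1)$ and $(A)$ hold. By Theorem \ref{th1} and \eqref{Jpp}, it suffices to show that $c\sqrt m\le\e Z_1^2\le C\sqrt m$ for large $m$.

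Choose $j$ with $1/(32m)<16^{-j}\le1/(2m)$. Then $L_j\ge(2m)^{3/4}$, and \eqref{low}, \eqref{bin} give the lower bound. By Lemma \ref{l3}, $\e(Z_1^+)^2=O(1)$. By \eqref{tb},
$$
\e(Z_1^-)^2\le C+C\int_1^\infty\lambda^{-1/3}\min\{1,m\lambda^{-4/3}\}\,d\lambda\le C\sqrt m.
$$
This proves \eqref{sq}. $\square$

\end{document}
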